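# Risk-Optimal Policy Updates Beyond Gaussian Rewards: Elliptical Noise and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy optimization against a noisy reward, where risk is the probability that the update fails to improve the reference policy. Banerjee, Saha and Gopalan showed that under Gaussian noise one quadratic trust region has the least risk for every true reward. We determine the noise laws for which a best update exists, allowing arbitrary densities and arbitrary update rules, and averaging the risk over a reward and its negative. In dimension at least three, a best update exists if and only if the noise is elliptical and unimodal. If errors are independent across prompts, the noise must therefore be Gaussian. In dimension two there is exactly one further family. For every density with convex level sets, we give a single update that matches an update tuned to the true reward once the signal is doubled. The factor two cannot be improved in any dimension. For independent Student errors in dimension at least three, no finite factor suffices.

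## 1 Introduction

Alignment methods maximize a learned reward while keeping the policy near a reference. Since the learned reward is noisy, the new policy can be worse than the old one. Banerjee et al. (2024) call the probability of this event the *risk*. They prove that under Gaussian noise, the local quadratic trust region with the least risk is the one weighted by the reward covariance. The same geometry wins for every true reward, so it can be chosen without knowing that reward.

**Limits of the Gaussian Model.** Statistical procedures usually trade performance at one parameter against performance at another. The existence of a uniformly best geometry could therefore come from the restriction to quadratic trust regions, or from the Gaussian model. Banerjee et al. motivate that model partly as an approximation to bounded noise. However, a good approximation to the risk of the covariance update says little about whether some other update is safer.

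**Example Illustration.** Take $n$ prompts with two responses each. Let every true reward margin have size $n^{-3/4}$ and unknown sign, and let the margins be observed with independent errors uniform on $[-1,1]$. Every local quadratic geometry, including the covariance geometry, has risk at least $\frac12-n^{-1/4}$. A total-variation trust region has risk at most $\frac12\exp(-n^{1/4}/2)$ (Proposition 2). The first is asymptotically no better than a coin toss, while the second almost never fails. This leads to our question:

*For which laws of reward noise is one update the safest for all true rewards, and how close can a single update come when there is none?*

**Contributions.** First, we classify the densities that admit an optimal update, with no smoothness, symmetry, convexity or moment assumption (Theorem 1). Second, we show that for every unimodal density, an update built from its level sets is optimal up to a factor two in signal strength (Theorem 2), and that no smaller factor is possible in general (Theorem 3). Third, we show that every factor can fail without unimodality (Theorem 4). Table 1 summarizes the results.

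| Noise | Optimal update exists | Signal factor needed |
|---|---|---|
| Unimodal and elliptical | yes | $1$ |
| Unimodal, not elliptical | no | at most $2$ |
| Independent: one uniform error, the rest Gaussian | no | exactly $2$ |
| I.i.d. Student errors | no | $\infty$ |

*Table 1: The results in dimension $n\ge3$. The factor is defined in Definition 2.*

**Related Work.** The closest work is Banerjee et al. (2024), whose notion of risk we use. Le Roux et al. (2007) and Nguyen et al. (2022) obtained the inverse-covariance direction as the most probable descent direction under a Gaussian belief. Our benchmark is the classical two-point testing bound of Neyman–Pearson and Le Cam. It is also classical that the Bayes classifier between translates of a unimodal elliptical density is linear (see, e.g., Frei et al., 2021, Appendix C), and this gives the easy direction of Theorem 1. Compton and Valiant (2025) study when two-point rates are attainable, up to logarithmic factors, in univariate location estimation. We study the choice of a direction in many dimensions, with exact constants.

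For convex bodies, ellipsoids are characterized by planar shadow boundaries (James, 1947; Marchaud, 1959) and by planar intersections with homothetic copies (see Soltan, 2015). We use the first characterization after deriving convexity and symmetry from optimality. Our planar argument borrows a differential identity from proofs of the converse of Abel's theorem (Wood, 1984).

## 2 Preliminaries

**Notations.** Let $\pi_0$ be a strictly positive reference policy on finite sets $\mathcal X$ of prompts and $\mathcal Y$ of responses. Deviations from $\pi_0$ that preserve normalization form a space of dimension $n=|\mathcal X|(|\mathcal Y|-1)$. Fix a baseline response at each prompt, and let each column of $B$ move unit mass from a baseline to another response at the same prompt. For the true reward $r^*$ and the observed reward $R$, put
$$\theta=B^\top r^*,\qquad Z=B^\top R .$$
These are the true and observed reward margins, and the deviation $Bu$ has true gain $\langle\theta,u\rangle$. For a linearized parametric policy, take $B$ to be the Jacobian, of full column rank $n$.

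We write $|\cdot|$ for the Euclidean norm and $\|z\|_A=\langle z,Az\rangle^{1/2}$. A convex body is a compact convex set with nonempty interior. "Almost every" refers to Lebesgue measure.

### 2.1 Mathematical Model

**Assumption 1 (Additive noise).** We have $n\ge2$ and $Z=\theta+\xi$, where $\xi$ has a known Borel density $f:\mathbb R^n\to[0,\infty)$.

We call $f$ *unimodal* if every set $\{f>s\}$ is convex. All log-concave densities are unimodal.

**Definition 1 (Rule and risk).** A *rule* is a Borel map $D:\mathbb R^n\to\mathbb R^n$. It returns the policy $\pi_0+\eta BD(Z)$, where $\eta=\eta(Z)>0$ is any step size that keeps the policy feasible. Its *risk* and *two-sided risk* are
$$\mathrm{Risk}_D(\theta)=\mathbb P\big[\langle\theta,D(\theta+\xi)\rangle\le0\big],\qquad L_D(\theta)=\tfrac12\big(\mathrm{Risk}_D(\theta)+\mathrm{Risk}_D(-\theta)\big).$$

Some symmetrization is needed, because the constant rule $D\equiv\theta$ has no risk at $\theta\neq0$. The two risks coincide when $f$ is even and $D$ is odd. This covers the setting of Banerjee et al., where $\xi\sim\mathcal N(0,S)$ with $S=B^\top\Sigma B$. There, the geometry $H$ at an interior radius is the linear rule $(B^\top HB)^{-1}z$, and the covariance geometry is $S^{-1}z$.

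**The Oracle Risk.** Writing out the definition gives
$$2L_D(\theta)=\int\Big[f(z-\theta)\,\mathbf 1\{\langle\theta,D(z)\rangle\le0\}+f(z+\theta)\,\mathbf 1\{\langle\theta,D(z)\rangle\ge0\}\Big]dz. \tag{1}$$
Every rule therefore satisfies
$$L_D(\theta)\ \ge\ L^*(\theta):=\tfrac12\int\min\{f(z-\theta),f(z+\theta)\}\,dz. \tag{2}$$
For $\theta\ne0$, an oracle that knows the reward up to sign attains $L^*(\theta)$ by moving along the likelier of $\pm\theta$. The same benchmark arises if we compare only convex regularizers.

**Proposition 1.** *Let $f$ be unimodal and $\theta\ne0$. Then $L^*(\theta)$ is the infimum of $L_D(\theta)$ over the rules $D(z)=\arg\max_u\{\langle z,u\rangle-\Omega(u)\}$, where $\Omega$ is convex and finite only at feasible deviations.*

The proof is in Appendix A.4.

**Definition 2 (Competitive rule).** For $c\ge1$, a rule is *$c$-competitive* if $L_D(c\theta)\le L^*(\theta)$ for almost every $\theta$. It is *optimal* if it is $1$-competitive.

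Thus a $c$-competitive rule is as safe as the oracle once its signal is $c$ times stronger.

## 3 Existence of a Risk Optimal Geometry

In this section we find all noise laws that admit an optimal rule. Put
$$h_z(y)=f(z-y)-f(z+y).$$
Call a vector $v\ne0$ *safe at $z$* if
$$h_z(y)\,\langle y,v\rangle\ge0\quad\text{for almost every }y. \tag{3}$$
A safe vector sides with the likelier member of almost every pair of opposite rewards. Geometrically, $f$ dominates its reflection through $z$ on a half-space whose boundary passes through $z$.

**Theorem 1 (Classification).** *Under Assumption 1, an optimal rule exists if and only if, up to a null set, one of the following holds.*

*(a) $f(z)=\varphi(\|z-\mu\|_A)$ for some $\mu\in\mathbb R^n$, some positive definite $A$ and some nonincreasing $\varphi$.*

*(b) $n=2$ and $f$ is uniform on a centrally symmetric convex body.*

*In case (a), the rule $D(z)=A(z-\mu)$ attains $L^*(\theta)$ at every $\theta\ne0$.*

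*Proof outline.* An optimal rule exists exactly when every point has a safe vector. Applying (3) at a geometric median of $f$ shows that $f$ is symmetric about that point. Applying it near that point shows that $f$ is unimodal along almost every line, so its level sets are convex. Each interior point of a level set is then the center of a hyperplane section. For $n\ge3$ this forces the level sets to be homothetic ellipsoids. For $n=2$ any single symmetric body has the required property, but two nested bodies can share it only if they are homothetic ellipses. The full proof is in Appendix A.2.

**Corollary 1 (Independent errors).** *Let $n\ge3$, and suppose the coordinates of $\xi$ split into two nonempty independent blocks, as they do when errors are independent across two or more prompts. Then an optimal rule exists if and only if $\xi$ is Gaussian.*

The proof is in Appendix A.3.

**Remark 1.** The two restrictions in the theorem of Banerjee et al. thus play different roles. The restriction to quadratic geometries loses nothing, since the local covariance update minimizes two-sided risk among all rules. The Gaussian assumption cannot be weakened at all in the setting of Corollary 1. For unimodal noise, Proposition 1 shows that this remains true if we ask only for a best convex regularizer.

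**Remark 2.** Their restriction to small steps is also necessary for regularized updates. Let the noise be Gaussian, in coordinates where $S=I$, so that the safe vectors at $z\neq0$ are the positive multiples of $z$. Suppose an optimal rule $D$ maximizes $\langle z,u\rangle-\Omega(u)$ over feasible $u$. The maximum value $\psi(z)$ is convex and Lipschitz, and $D=\nabla\psi$ almost everywhere. By Lemma A.1, $\nabla\psi(z)$ is parallel to $z$ almost everywhere, so $\psi$ is rotation invariant. The essential range of $D$ is then a rotation invariant set of feasible deviations. Hence the updates almost surely stay in the largest feasible covariance ellipsoid centered at $\pi_0$. In particular, the KL penalty is not optimal at any temperature.

## 4 The Likelihood Geometry

**The Update Rule.** When no optimal rule exists, we use the outer normal to the level sets of $f$. The following definition also covers flat regions and bounded supports.

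Let $f$ be unimodal and put $U(z)=\{y:f(y)>f(z)\}$. If this set is empty, put $U(z)=\{m\}$ instead, for a fixed maximizer $m$ of $f$. Let $\delta(z)=\operatorname{dist}(z,U(z))$. The *likelihood rule* $D_f(z)$ is a unit vector satisfying
$$\langle x-z,D_f(z)\rangle\le-\delta(z)\qquad\text{for all }x\in U(z). \tag{4}$$
Such a vector exists by nearest-point projection if $\delta(z)>0$, and by the supporting hyperplane theorem if $\delta(z)=0$. Since $U(z)$ depends monotonically on $f(z)$, condition (4) defines a Borel relation with nonempty compact sections. It therefore has a Borel selection (Kechris, 1995, Theorem 18.18).

If $f=e^{-V}$ with $V$ finite and strictly convex, then almost everywhere $D_f(z)$ is the direction of
$$\nabla V(z)=\arg\max_u\{\langle z,u\rangle-V^*(u)\}.$$
So the rule regularizes by the convex conjugate $V^*$ and then shortens the step until it is feasible. For Gaussian noise $V^*(u)=\frac12\|Bu\|_\Sigma^2$, which is the covariance geometry.

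**Theorem 2 (Twice the signal suffices).** *For every unimodal $f$, the rule $D_f$ is $2$-competitive. More precisely,*
$$L_{D_f}(2\theta)\le L^*(\theta)$$
*whenever $\{z:\langle\theta,D_f(z)\rangle=0\}$ is a null set. This holds for almost every $\theta$. It holds for every $\theta\ne0$ if $-\log f$ is finite and strictly convex.*

*Proof.* Write $D=D_f$. Say that $y\prec z$ if $f(y)<f(z)$, or if $f(y)=f(z)$ and $\delta(y)>\delta(z)$. We claim that
$$\langle y-z,D(z)\rangle>0\quad\Longrightarrow\quad y\prec z. \tag{5}$$
Indeed, for $x\in U(z)$, (4) gives
$$|y-x|\ge\langle y-x,D(z)\rangle\ge\langle y-z,D(z)\rangle+\delta(z).$$
Hence $\operatorname{dist}(y,U(z))>\delta(z)$. In particular $y\notin U(z)$, so $f(y)\le f(z)$. If equality holds, then $U(y)=U(z)$ and $\delta(y)>\delta(z)$. This proves (5).

Put $\tau=2\theta$ and
$$E_-=\{y:\langle\tau,D(y+\tau)\rangle<0\},\qquad E_+=\{y:\langle\tau,D(y)\rangle>0\}.$$
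Substitute $z=y+\tau$ in the first term of (1) and discard the null set of ties. This gives
$$2L_D(\tau)=\int_{E_-}f(y)\,dy+\int_{E_+}f(y+\tau)\,dy .$$
By (5), we have $y\prec y+\tau$ on $E_-$ and $y+\tau\prec y$ on $E_+$. The two sets are therefore disjoint, and on each of them the integrand equals $\min\{f(y),f(y+\tau)\}$. Thus
$$2L_D(2\theta)\le\int\min\{f(y),f(y+2\theta)\}\,dy=2L^*(\theta).$$

Since $D$ never vanishes, Fubini's theorem shows that ties are null for almost every $\theta$. If $V=-\log f$ is finite and strictly convex, its derivative along $\theta\neq0$ vanishes at most once on each line parallel to $\theta$, so ties are null for that $\theta$. ∎

**Remark 3.** For independent errors with strictly convex negative log-densities $V_i$, the rule replaces the margin $z_i$ by $V_i'(z_i)$. Gaussian errors give the inverse-variance weighting $z_i/\sigma_i^2$. Logistic errors of scale $b_i$ give the softly clipped margin $b_i^{-1}\tanh(z_i/2b_i)$.

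**Remark 4.** Suppose $f$ is a nonincreasing function of a norm $\|\cdot\|$, and let $D(z)$ maximize $\langle z,u\rangle$ over the dual unit ball. Then $\langle y-z,D(z)\rangle>0$ implies $\|y\|>\|z\|$. The proof applies with this relation in place of $\prec$. So the trust region shaped like the dual ball is also $2$-competitive, and the bound holds whenever ties are null.

### 4.1 Sharpness of the Factor Two

The loss is unavoidable even for independent, symmetric, log-concave errors.

**Theorem 3.** *Let $n\ge2$. Let $\xi_1$ be uniform on $[-1,1]$ and $\xi_2,\dots,\xi_n$ be standard normal, all independent. Then no rule is $c$-competitive for any $c<2$.*

*Proof.* Write $\theta=(\theta_1,\theta')$, and let $\Phi$ be the standard normal distribution function. By (2),
$$L^*(\theta)=(1-|\theta_1|)_+\,\Phi(-|\theta'|).$$
Suppose $D$ is $c$-competitive with $1\le c<2$. Then $\mathrm{Risk}_D(\theta)=0$ for almost every $\theta$ with $\theta_1>c$. By Fubini's theorem, for almost every $z$ with $z_1>c-1$, we have $\langle\theta,D(z)\rangle>0$ for almost every $\theta$ in the nonempty slab
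$$\max\{c,z_1-1\}<\theta_1<z_1+1 .$$
Since $\theta'$ is unrestricted in this slab, $D(z)$ must be a positive multiple of the first coordinate vector.

Now take any $\theta$ with $-(2-c)/2<\theta_1<0$. The rule fails almost surely on the event $Z_1>c-1$, so
$$\mathrm{Risk}_D(\theta)\ge\frac{2-c+\theta_1}{2}\ge\frac{2-c}{4}.$$
Thus $L_D(\theta)\ge(2-c)/8$ for all $\theta'$, whereas $L^*(\theta/c)\le\Phi(-|\theta'|/c)$ tends to zero as $|\theta'|\to\infty$. Competitiveness fails on a set of positive measure. ∎

## 5 Bandit Examples

We now consider $n$ prompts with two responses each and i.i.d. errors in the margins.

### 5.1 Bounded Errors

Here the $\ell_1$ ball in $u$ is a total-variation ball around $\pi_0$.

**Proposition 2.** *Let $\xi$ be uniform on $[-1,1]^n$. Every linear rule has risk at least $\frac12-|\theta|/\sqrt2$, and none is $c$-competitive for $c<\sqrt{n/2}$. The $\ell_1$ trust region is $2$-competitive, and has risk at most $\frac12e^{-\|\theta\|_1/2}$ whenever no coordinate of $\theta$ is zero.*

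*Proof.* Let $D(z)=Mz$ and $v=M^\top\theta$. If $v=0$, the risk is $1$. Otherwise it equals $\mathbb P[\langle\xi,v\rangle\le-\langle\theta,v\rangle]$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence $\langle\xi,v/|v|\rangle$ has an even density bounded by $1/\sqrt2$, which gives the first bound.

By (2),
$$L^*(\theta)=\tfrac12\prod_i(1-|\theta_i|)_+ .$$
Near zero this is $\frac12-\frac12\|\theta\|_1+O(|\theta|^2)$. Letting $\theta\to0$ in directions close to $(1,\dots,1)$ shows that a $c$-competitive linear rule has $c\ge\sqrt{n/2}$.

The $\ell_1$ rule almost surely returns a signed coordinate vector, so ties are null when all $\theta_i\ne0$. Remark 4 and symmetry bound its risk by $L^*(\theta/2)\le\frac12e^{-\|\theta\|_1/2}$. ∎

### 5.2 Heavy-Tailed Errors

A multivariate Student law is elliptical, so it has an optimal rule. Independent errors with the same marginals behave very differently.

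**Theorem 4.** *Let $n\ge3$, and let the $\xi_i$ be independent Student variables with $\nu>0$ degrees of freedom. Then no rule is $c$-competitive for any finite $c$.*

*Proof.* The marginal density is comparable to $(1+|t|)^{-1-\nu}$. Constants below may depend on $n,\nu,c$. For $a\ge1$, let
$$\Theta_a=\{\theta: a\le|\theta_i|\le5na\text{ for all }i\}.$$

Let $\theta\in\Theta_a$. The oracle can distinguish $\theta/c$ from $-\theta/c$ by a majority vote on the signs of $\theta_iZ_i$ for $i=1,2,3$. The vote errs only if two of these three errors have size at least $a/c$. So $L^*(\theta/c)\le Ca^{-2\nu}$, and a $c$-competitive rule satisfies
$$\int_{\Theta_a}L_D(\theta)\,d\theta\le C'a^{\,n-2\nu}. \tag{6}$$

On the other hand, a single large error can mislead any rule. Fix $z\in[2a,3a]^n$ and let $i$ maximize $|D_i(z)|$. Consider the $\theta$ for which $|\theta_j-z_j|\le1$ for all $j\ne i$, while $4na\le|\theta_i|\le5na$ and $\theta_iD_i(z)\le0$. These points lie in $\Theta_a$ and satisfy
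$$\langle\theta,D(z)\rangle\le|D_i(z)|\big(4(n-1)a-4na\big)\le0 .$$
The integral of $f(z-\theta)$ over them is at least $c_0a^{-\nu}$, with $c_0>0$. Since $\Theta_a=-\Theta_a$, integrating over $z$ gives
$$\int_{\Theta_a}L_D(\theta)\,d\theta=\int_{\Theta_a}\mathrm{Risk}_D(\theta)\,d\theta\ge c_0a^{\,n-\nu}.$$
For large $a$ this contradicts (6). ∎

**Scope.** All our results take the noise law as known. Like the risk of Banerjee et al., they concern the sign of the gain and not its size. For example, the $\ell_1$ update changes the policy at only one prompt.

## References

K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

D. Banerjee, K. Saha and A. Gopalan. Risk-aware alignment must incorporate reward uncertainty. arXiv:2410.23726, 2024.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

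S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805, 2021.

R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53, 1947.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

N. Le Roux, P.-A. Manzagol and Y. Bengio. Topmoumoute online natural gradient algorithm. *NeurIPS*, 2007.

A. Marchaud. Un théorème sur les corps convexes. *Ann. Sci. École Norm. Sup.* 76, 1959.

Q. Nguyen, K. Wu, J. R. Gardner and R. Garnett. Local Bayesian optimization via maximizing probability of descent. *NeurIPS*, 2022.

V. Soltan. Convex hypersurfaces with hyperplanar intersections of their homothetic copies. *J. Convex Anal.* 22, 2015.

J. A. Wood. A simple criterion for local hypersurfaces to be algebraic. *Duke Math. J.* 51, 1984.

## A Proofs

Appendix A.1 contains four lemmas. The first two reduce optimality to a statement about convex bodies, and the other two are needed only for $n=2$. For $n\ge3$ we use the following form of Blaschke's characterization of ellipsoids.

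**James's theorem** (James, 1947). *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge3$. Suppose that for every $u\ne0$ there is a hyperplane $H$ through the origin such that $\|y+tu\|\ge\|y\|$ for all $y\in H$ and $t\in\mathbb R$. Then the unit ball is an ellipsoid.*

### A.1 Preliminaries

**Lemma A.1 (Safe vectors).** *An optimal rule exists if and only if every $z$ has a safe vector. If $D$ is optimal, then $D(z)$ is safe at almost every $z$ for which $h_z\ne0$ in $L^1$.*

*Proof.* If $D$ is optimal, the integrands of (1) and (2) agree for almost every $(z,\theta)$. Where they agree and $h_z(\theta)\ne0$, we have $h_z(\theta)\langle\theta,D(z)\rangle>0$. Fubini's theorem gives the second claim.

If $h_z=0$, every nonzero vector is safe. So almost every $z$ has a safe unit vector. The map $z\mapsto h_z$ is continuous into $L^1$, and convergence in $L^1$ gives almost everywhere convergence along a subsequence. Hence the set of pairs $(z,v)$ with $v$ a safe unit vector at $z$ is closed. By compactness of the sphere, every $z$ has a safe vector.

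Conversely, let $D(z)$ be the lexicographically least safe unit vector. This is a Borel map, because the set of pairs is closed. For almost every $(z,\theta)$ we have $\langle\theta,D(z)\rangle\ne0$ and $h_z(\theta)\langle\theta,D(z)\rangle\ge0$. At such points the integrands of (1) and (2) agree. ∎

**Lemma A.2 (Level sets).** *Suppose every $z$ has a safe vector. After a translation, $f$ is even almost everywhere, and each set $\{f>s\}$, $s>0$, of positive measure agrees up to a null set with a convex body $K_s=-K_s$. If $v$ is safe at $z\in\operatorname{int}K_s$, then*
$$z+y\in K_s\iff z-y\in K_s\qquad\text{for all }y\perp v. \tag{7}$$

*Proof.* **Symmetry.** The function $z\mapsto\mathbb E(|z-\xi|-|\xi|)$ is finite and convex, and tends to infinity with $|z|$. It is differentiable because $\xi$ has no atoms. At a minimizer $\mu$,
$$0=\mathbb E\frac{\mu-\xi}{|\mu-\xi|}=\frac12\int h_\mu(y)\frac{y}{|y|}\,dy .$$
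Take the inner product with a vector that is safe at $\mu$. The integrand becomes nonnegative, so $h_\mu=0$ almost everywhere. Translate so that $\mu=0$. Then $f$ is even, and $h_z(y)=f(y-z)-f(y+z)$ for almost every $y$.

**Orientation.** Let $v$ be safe at $z\ne0$. A density cannot be periodic, so $h_z\ne0$. Since $h_z$ is odd, (3) gives
$$0<\int_{\langle y,v\rangle>0}h_z(y)\,dy=\mathbb P\big[\langle\xi,v\rangle>-\langle z,v\rangle\big]-\mathbb P\big[\langle\xi,v\rangle>\langle z,v\rangle\big].$$
Hence $\langle z,v\rangle>0$.

**Convexity.** Let $K=\{f>s\}$. Condition (3) implies
$$\big(\mathbf 1_K(y-z)-\mathbf 1_K(y+z)\big)\langle y,v\rangle\ge0\quad\text{for almost every }y. \tag{8}$$
Fix a unit vector $u$. On a line $w+\mathbb Ru$, consider the moving averages
$$F_k(t)=\frac k2\int_{t-1/k}^{t+1/k}\mathbf 1_K(w+ru)\,dr,\qquad k=1,2,\dots$$
Apply (8) at $z=u/k$, where the safe vector $v$ satisfies $\langle u,v\rangle>0$. On almost every such line, $F_k'\ge0$ almost everywhere before the line crosses $v^\perp$, and $F_k'\le0$ almost everywhere after. Therefore
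$$F_k(t_2)\ge\min\{F_k(t_1),F_k(t_3)\}\quad\text{for }t_1\le t_2\le t_3 .$$
As $k\to\infty$, the averages converge to $\mathbf 1_K$ almost everywhere. Given $a\ne c$ and $b\in[a,c]$, choose $u$ parallel to $c-a$. We obtain
$$\mathbf 1_K(b+y)\ge\min\{\mathbf 1_K(a+y),\mathbf 1_K(c+y)\}\quad\text{for almost every }y .$$
So if $a$ and $c$ are density points of $K$, then $b$ is one too. The density points form a symmetric convex set that differs from $K$ by a null set. This set has positive finite measure, so its closure $K_s$ is a convex body.

**Sections.** Let $z\in\operatorname{int}K_s$. The convex set $\{y:y+z\in K_s,\ \langle y,v\rangle\ge0\}$ has nonempty interior. By (8), almost all of its points satisfy $y-z\in K_s$. As $K_s$ is closed, all of them do. Applying this to $\pm y\in v^\perp$ and using $K_s=-K_s$ gives (7). ∎

An *edge* of a planar convex body is a maximal nondegenerate segment in its boundary.

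**Lemma A.3 (Planar chords).** *Let $K=-K$ be a planar convex body.*

*(i) For the uniform density on $K$, every $z$ has a safe vector.*

*(ii) If $z\in\operatorname{int}K\setminus\{0\}$ is the midpoint of more than one chord, then each such chord joins some edge $E$ to the opposite edge $-E$.*

*Proof.* Since $h_z$ is odd, $v$ is safe provided that $z+y\in K$ and $\langle y,v\rangle>0$ together imply $y-z\in K$. At $z=0$, any $v\neq0$ works. If $z\notin\operatorname{int}K$, separation gives a $v$ for which no such $y$ exists.

Let $z\in\operatorname{int}K\setminus\{0\}$. Rotating a line about $z$ through a half-turn, the intermediate value theorem gives a chord with endpoints $z\pm p$. Fix any such chord. Chords through the origin have midpoint $0$, so $p$ is not parallel to $z$. Choose coordinates in which $z=(1,0)$ and $p=(0,1)$. Then the four corners of $[-1,1]^2$ lie on $\partial K$.

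Suppose $z+y\in K$ with $y_1>0$. Then $|y_2|\le1$. Otherwise one of the corners $(1,\pm1)$ would lie strictly between $z+y$ and an interior point of the square, and so would be interior to $K$. Hence $(-1,y_2)\in K$. The point $y-z$ lies strictly between $(-1,y_2)$ and $z+y$, so it belongs to $K$. This proves (i).

If $z\pm y$ are the endpoints of a second chord, we may take $y_1>0$. Then $y-z$ is a boundary point lying strictly inside a horizontal segment of $K$. The horizontal line through it therefore supports $K$, which forces $|y_2|=1$. So the top and bottom sides of the square lie in opposite edges, and the first chord joins them. ∎

**Lemma A.4 (Nested planar bodies).** *Let $K\subsetneq K'$ be origin-symmetric planar convex bodies. Suppose each $z\in\operatorname{int}K$ is the common midpoint of the chords that some line cuts from $K$ and $K'$. Then $K$ and $K'$ are homothetic ellipses.*

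*Proof.* Call a line meeting $\operatorname{int}K$ *balanced* if its two chords have the same midpoint. Lines through the origin are balanced. By the hypothesis and Lemma A.3(ii), so is every line meeting $\operatorname{int}K$ whose chord in $K$ does not join opposite edges.

**Step 1: a local identity.** Suppose all lines near a given line are balanced. Choose linear coordinates $(w,t)$ in which that line is vertical, and write nearby lines as $w=a+bt$. Let $t_1<t_2$ and $t_3<t_4$ be the heights at which such a line meets $\partial K$ and $\partial K'$ respectively.

The lines meet both interiors, so the $t_i$ are locally Lipschitz in $(a,b)$. Rotating a line about its $i$th intersection point moves $(a,b)$ in the direction $(-t_i,1)$ and leaves $t_i$ fixed. Hence $\partial_bt_i=t_i\,\partial_at_i$ almost everywhere. The functions
$$S_k=\big(t_3^k+t_4^k-t_1^k-t_2^k\big)/k$$
therefore satisfy $\partial_aS_{k+1}=\partial_bS_k$ as distributions. Balance means $S_1=0$, so
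$$\partial_a^kS_{k+1}=\partial_b^kS_1=0 .$$
By continuity, $S_{k+1}(a,0)$ is locally a polynomial in $a$ of degree less than $k$.

At $b=0$, write $t_{1,2}=m\mp l$, $t_{3,4}=m\mp\tilde l$ and $\Delta=\tilde l^{\,2}-l^2\ge0$. Then
$$S_2=\Delta,\qquad S_3=2m\Delta,\qquad S_4=\Delta\big(3m^2+l^2+\Delta/2\big).$$
So $\Delta$ is locally constant in $a$. If $\Delta>0$, then locally $m$ is affine and $l^2$ is a polynomial of degree at most two.

**Step 2: $K$ has no edge.** Suppose $E$ is an edge. Take $P$ in its relative interior and $Q\in\partial K\setminus(E\cup-E)$. The line $PQ$ meets $\operatorname{int}K$, and no nearby line joins opposite edges, so Step 1 applies to it.

Suppose $\Delta>0$. Both $m$ and the height of the endpoint on $E$ are affine in $a$, so $l$ is affine. The half-length $\tilde l=\sqrt{l^2+\Delta}$ is concave because $K'$ is convex, and this forces $l$ to be constant. Then $Q$ lies on an edge parallel to $E$, contrary to its choice.

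So $\Delta=0$, and $P,Q\in\partial K'$. Varying $P$ and $Q$, and using symmetry and closedness, gives $\partial K\subset\partial K'$. Thus $K=K'$, a contradiction.

**Step 3: both bodies are ellipses.** By Step 2, every line meeting $\operatorname{int}K$ is balanced. Take as the vertical axis a line through the origin on which $K$ and $K'$ differ. By Step 1, on the whole interval of vertical lines meeting $\operatorname{int}K$, the function $\Delta$ is a positive constant, $m$ is affine, and $l^2$ is a polynomial of degree at most two. As $K$ has no edge, $l$ vanishes at both ends of the interval. Hence
$$K=\{(w,t):(t-m(w))^2\le l^2(w)\}$$
is an ellipse.

Change coordinates so that $K$ is a disc. On a line meeting its interior, the common midpoint is the point nearest the origin. So the two endpoints of the chord of $K'$ have equal norm. If $P\in\partial K'$, every nearby point of $\partial K'$ is joined to $-P$ by such a line, and so has norm $|P|$. The norm is thus locally constant on $\partial K'$, and $K'$ is a concentric disc. ∎

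### A.2 Proof of Theorem 1

**Step 1: sufficiency.** In case (a),
$$\|z-\mu+\theta\|_A^2-\|z-\mu-\theta\|_A^2=4\langle\theta,A(z-\mu)\rangle .$$
So for $D(z)=A(z-\mu)$ and $\theta\ne0$, the integrands of (1) and (2) agree almost everywhere. Case (b) follows from Lemmas A.3(i) and A.1 after a translation.

For necessity, suppose an optimal rule exists. By Lemmas A.1 and A.2, after a translation,
$$f=\int_0^\infty\mathbf 1_{K_s}\,ds\quad\text{almost everywhere},$$
where the nonempty $K_s$ are nested symmetric convex bodies satisfying (7). If they are homothetic ellipsoids, this formula gives (a).

**Step 2: necessity for $n=2$.** If all the bodies coincide, then (b) holds. Otherwise, take any two distinct ones. A vector safe at an interior point of the smaller body gives (7) for both bodies. Lemma A.4 then shows that they are homothetic ellipses, so (a) holds.

**Step 3: for $n\ge3$, each level set is an ellipsoid.** Let $\|\cdot\|$ be the norm with unit ball $K_s$, and fix $u\ne0$. Let $v_k$ be a safe unit vector at $u/k$, and pass to a subsequence along which $v_k\to v$. Let $y\perp v$ with $\|y\|=1$.

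For large $k$, project $y$ onto $v_k^\perp$ and rescale to obtain $y_k\perp v_k$ with $\|y_k+u/k\|=1$. Then $y_k\to y$. By (7), the section of $K_s$ by the hyperplane $u/k+v_k^\perp$ is symmetric about the interior point $u/k$. So its relative boundary is symmetric too, and $\|y_k-u/k\|=1$.

The convex function $t\mapsto\|y_k+tu\|$ equals $1$ at $t=\pm1/k$, and is therefore at least $1$ for $|t|\ge1/k$. Letting $k\to\infty$ gives $\|y+tu\|\ge\|y\|$ for all $t$. By homogeneity this holds for all $y\in v^\perp$. James's theorem now gives $K_s=\{y:\|y\|_{A_s}\le1\}$ for a positive definite $A_s$.

**Step 4: the ellipsoids are homothetic.** Take two levels $s,s'$, a point $z\ne0$ interior to both bodies, and a vector $v$ safe at $z$. By (7), if $y\perp v$ and $\|z+y\|_{A_s}=1$, then $\|z-y\|_{A_s}=1$, so $\langle y,A_sz\rangle=0$. Such $y$ span $v^\perp$. Hence $A_sz$ is parallel to $v$, and likewise $A_{s'}z$. Every small $z\neq0$ is thus an eigenvector of $A_{s'}^{-1}A_s$, so this matrix is scalar. This gives (a). ∎

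### A.3 Proof of Corollary 1

Gaussian densities satisfy (a). The converse follows from Theorem 1 by Maxwell's classical argument, which we recall.

By (a), the characteristic function of $\xi-\mu$ has the form $t\mapsto\chi(\langle t,Ct\rangle)$, where $C=A^{-1}$ and $\chi$ is real and continuous with $\chi(0)=1$. Take coordinates $i,j$ in different blocks. Independence gives
$$\chi\big(C_{ii}a^2+2C_{ij}ab+C_{jj}b^2\big)=\chi(C_{ii}a^2)\,\chi(C_{jj}b^2).$$
If $C_{ij}\ne0$, comparing $b=a$ with $b=-a$ yields $\chi(s)=\chi(\lambda s)$ for all $s\ge0$ and a fixed $\lambda\in(0,1)$. Then $\chi\equiv1$, which is impossible for a density. So $C_{ij}=0$, and $\chi(s+s')=\chi(s)\chi(s')$ for all $s,s'\ge0$. Hence $\chi$ is exponential and $\xi$ is Gaussian. ∎

### A.4 Proof of Proposition 1

The lower bound is (2). For the upper bound, choose orthonormal coordinates $z=(w,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $\theta=(0,a)$ with $a>0$.

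**The oracle's boundary is a graph.** Fix $w$ and write $p(t)=f(w,t)$. Suppose that $t<t'$, $p(t-a)>p(t+a)$ and $p(t'-a)<p(t'+a)$. Unimodality then gives both
$$p(t'+a)\le p(t+a)<p(t-a)\qquad\text{and}\qquad p(t-a)\le p(t'-a)<p(t'+a),$$
which is impossible. Let $g(w)\in[-\infty,\infty]$ be the essential infimum of $\{t:p(t-a)>p(t+a)\}$. Then $g$ is measurable. Almost everywhere, $h_z(\theta)\le0$ when $t<g(w)$, and $h_z(\theta)\ge0$ when $t>g(w)$.

**Regularizers approximate the graph.** Take smooth, compactly supported $g_k$ converging to $g$ almost everywhere, and put
$$\psi_k(w,t)=\sqrt{1+(t-g_k(w))^2}+C_k\sqrt{1+|w|^2}.$$
The Hessian of the first term is a positive semidefinite matrix plus a multiple of $\nabla^2g_k(w)$ with coefficient in $[-1,1]$. The second term is strongly convex in $w$ on any ball containing the support of $g_k$. So $\psi_k$ is convex for large $C_k$. It is also smooth and Lipschitz.

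For small $\varepsilon_k>0$, the conjugate $\Omega_k=(\varepsilon_k\psi_k)^*$ is finite only within a small ball, which is feasible because $\pi_0>0$. Its rule is $D_k=\varepsilon_k\nabla\psi_k$, and $\langle\theta,D_k(z)\rangle$ has the sign of $t-g_k(w)$. Dominated convergence in (1) gives $L_{D_k}(\theta)\to L^*(\theta)$. ∎
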